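\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,cite}
\newcommand{\one}{\mathbf 1}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Gc}{\mathcal G}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\head}[1]{\smallskip\textbf{\textit{#1:}}}
\newcommand{\qed}{\hfill$\blacksquare$}

\begin{document}

\title{One Pin or a Broadcast: When Consensus-Error Feedback Can Defend Every Droop-Stable AC Microgrid Against Unbounded Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Attack-resilient secondary controllers for AC microgrids are commonly certified by showing that a consensus error stays small under unbounded false data injection. This paper keeps the power flow in the loop and determines when feedback of that error can protect the grid. The setting is the nonlinear phasor model with droop control and power filters, $N\ge3$ inverters, and a fixed directed communication network without delay or noise. With voltages held fixed, feedback of the standard frequency error can locally defend every droop-stable operating point of every grid if and only if exactly one inverter is pinned to the reference, or all are pinned and the network is a broadcast. For any other network there is a radial grid on which a bounded attack defeats every such feedback, even a centralized one, from almost every electrical initial state. Letting the pinning gains fade removes the obstruction on every network with a spanning tree. The resulting fully distributed strategy achieves frequency regulation, active power sharing and voltage containment under arbitrary locally bounded attacks on all input channels. It does so on any compact part of the region of attraction of droop control once a rate parameter is large enough, and globally on lossless radial grids with small line flows. Finally, for overdamped lossless grids of identical inverters, the contrast between fixed pins that is always tolerable has the sharp order $1/\sqrt{\log N}$.
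\end{abstract}

\begin{IEEEkeywords}
Containment, microgrids, pinning, resilience, unbounded attacks, zero dynamics.
\end{IEEEkeywords}

\section{Introduction}
The inverters of an islanded AC microgrid share load through droop control, at the cost of frequency and voltage offsets. Distributed secondary control removes these offsets. In its most common form, some inverters are pinned to a reference, and each inverter integrates a consensus error formed from its neighbors' data \cite{bidram}. False data injected into these integrators can destabilize the microgrid.

Resilient designs have steadily enlarged the class of injections considered. Unbounded attacks with a bounded first derivative are treated in \cite{zuo}. Wang, Rajabinezhad and Zuo \cite{wang} consider attacks with a bounded derivative of any given order, and exponentially growing attacks are considered in \cite{raj}. For consensus itself, funnel and prescribed performance methods \cite{irs,br,lts} confine the error without a growth bound on the disturbance.

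The purpose of these designs, however, is frequency regulation, power sharing and voltage containment. In \cite{wang,raj} the value that a leader supplies to an inverter contains the power of that inverter, and the proofs treat this value as constant. The objectives are then inferred from the consensus error. In fact the power depends on the angles that the controller moves. The question that remains is whether, and on which communication networks, defending the error defends the grid.

The closest results with the grid in the loop give sufficient conditions in the absence of attacks. Distributed averaging is stable on lossless grids with undirected, suitably matched communication \cite{sdb,sdf}, and with directed communication at small gain \cite{sp}. For DC microgrids, Ref.~\cite{tucci} observes that a weighted product of the electrical and communication Laplacians can have negative eigenvalues. Zero-dynamics attacks are well understood for a given linear plant \cite{pdb,teix}. To our knowledge, no earlier work identifies the communication networks that are safe for all grids. The contributions of this paper are the following.

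$\bullet$ We give an exact condition (Theorem 3, the main result). Let $N\ge3$ and hold the voltages fixed. Feedback of the standard frequency error can locally defend all droop-stable operating points if and only if one inverter is pinned or the network is a fully pinned broadcast. The impossibility part covers nonlinear, adaptive and centralized strategies that know the grid, provided that they measure only this error. The two-pin benchmark network of \cite{wang,raj} violates the condition. When the underlying zero dynamics are unstable, high gain destabilizes the operating point even without an attack (Theorem 2).

$\bullet$ We give a fully distributed strategy with fading pins for every network with a spanning tree (Theorem 1). Under all locally bounded attacks, it makes the nonlinear, possibly lossy microgrid obey its own droop dynamics up to an exponentially decaying term. The three objectives follow on compact parts of the droop region of attraction for a large enough rate parameter. On lossless radial grids with small line flows they follow globally, for any rate.

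$\bullet$ We give a topology-independent bound on the contrast between fixed pins that guarantees a local defense on overdamped lossless grids (Theorem 4). For identical inverters it has order $1/\sqrt{\log N}$, and this order cannot be improved.

Section II fixes the notation. Section III derives the zero dynamics of conventional secondary control, and Section IV formulates the defense problems. Section V contains the strategy and the theorems. Section VI presents three case studies, and Section VII concludes.

\section{Preliminaries on Graph Theory and Notations}
There are $N\ge3$ inverters and two leaders. The weight $a_{ij}\ge0$ is positive if inverter $i$ receives from inverter $j\ne i$, and $\Lc$ is the corresponding Laplacian. Leader $k$ acts on inverter $i$ with gain $g_{ik}\ge0$. Put $g_i=\sum_kg_{ik}$, $\Gc=\diag(g_i)$ and $H=\Lc+\Gc$. Inverter $i$ is \emph{pinned} if $g_i>0$. The network is \emph{rooted} if some inverter, called a root, has directed paths to all other inverters. Equivalently, $\ker\Lc$ is spanned by the all-ones vector $\one$. The symbol $C$ denotes constants that may change from line to line.

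\head{Assumption 1} Every inverter can be reached from at least one leader.

This is assumed throughout. Then $H$ is a nonsingular M-matrix, so $H^{-1}\ge0$ entrywise, and $(H^{-1})_{ij}>0$ exactly when $i=j$ or a path leads from $j$ to $i$ \cite{bp}. Define
\begin{equation}
W=H^{-1}\Gc,\qquad K=I-W=H^{-1}\Lc .
\end{equation}
The matrix $W$ is row-stochastic, and its rank is the number of pinned inverters. In a rooted network some root is pinned, because the roots receive nothing from other inverters.

\head{Definition 1} The network is a \emph{broadcast} if all inverters are pinned and $a_{ij}=g_i\rho_j$ for all $i\ne j$, where the $\rho_j\ge0$ are not all zero. It is \emph{transparent} if it is a broadcast or exactly one inverter is pinned.

In a broadcast, an inverter that transmits at all is heard by every other inverter.

\head{Lemma 1} (a) The network is transparent if and only if
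\begin{equation}
K=c\,(I-\one\varpi^T)\label{transp}
\end{equation}
for some $c>0$ and some probability vector $\varpi$. In that case $c\le1$, with $c=1$ for a single pin.

(b) If the network is rooted, then $K_{jj}>K_{ij}$ for all $i\ne j$. If it is rooted but not transparent, then $K_{ik}<K_{jk}$ for some distinct $i,j,k$.

\head{Proof} (a) If only inverter $r$ is pinned, then $W=\one e_r^T$. For a broadcast, put $\bar\rho=\sum_j\rho_j$, $\varpi=\rho/\bar\rho$ and $\Pi=I-\one\varpi^T=\Pi^2$. Then $\Lc=\bar\rho\Gc\Pi$, so $K=\bar\rho(1+\bar\rho)^{-1}\Pi$.

Conversely, let $W=I-c\Pi$. If $c=1$, then $W$ has rank one. Otherwise $W$ is invertible, all inverters are pinned, and $\Gc^{-1}\Lc=W^{-1}-I=c(1-c)^{-1}\Pi$. The signs of the off-diagonal entries force $c<1$, and the network is a broadcast.

(b) Let $r$ be a pinned root, so that column $r$ of $W$ is positive. We have $K_{jj}-K_{ij}=(1-W_{jj})+W_{ij}$. The first term is positive if $j\ne r$, and the second is positive if $j=r$.

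If no triple as stated exists, the off-diagonal entries of each column $k$ of $K$ have a common value $-\nu_k\le0$. Since $K\one=0$, this gives $K=cI-\one\nu^T$ with $c=\sum_k\nu_k$. Here $c=K_{jj}-K_{ij}>0$, so \eqref{transp} holds.\qed

\section{Conventional Cooperative Secondary Control of AC Microgrids}
Inverter $i$ has angle $\theta_i$, frequency $\omega_i$, voltage $v_i$, droop gains $m_i,n_i>0$, and setpoints $\omega_{n_i},V_{n_i}$. Let $M=\diag(m_i)$ and $\tilde\omega=\omega-\omega_{\rm ref}\one$. Let $\delta=D\theta\in\mathbb R^{N-1}$ collect the angles relative to one bus. We use the standard phasor model with power filters of time constant $\tau>0$ (see, e.g., \cite{schiffer}):
\begin{equation}
\begin{aligned}
\omega&=\omega_n-p,&\tau\dot p&=MP(\delta,v)-p,\\
v&=V_n-q,&\tau\dot q&=\diag(n_i)Q(\delta,v)-q,\\
\dot\theta&=\tilde\omega.
\end{aligned}\label{model}
\end{equation}
A \emph{grid} is a pair of smooth power-flow maps $P,Q$ that are $2\pi$-periodic in each component of $\delta$. This includes lossy, meshed and Kron-reduced networks. At fixed voltages, a line between buses $i$ and $j$ with resistance-to-reactance ratio $\tan\phi$ adds
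\begin{equation}
b_{ij}\sin(\theta_i-\theta_j-\phi)+\text{const}\label{line}
\end{equation}
to $P_i$, and symmetrically to $P_j$. Here $b_{ij}>0$ is the line strength, and the line is lossless if $\phi=0$.

Both leaders issue the frequency $\omega_{\rm ref}$. Their voltages $v^{k}$ are the two ends of the admissible band. Every entry of
\[
v^\circ=H^{-1}\Big[\sum\nolimits_kg_{ik}v^k\Big]_{i=1}^N
\]
is a convex combination of the $v^k$, and so lies in the band.

The conventional protocol sets $\dot\omega_n=\zeta_f$, with coupling gains absorbed into the weights. The consensus error \cite{bidram,wang,raj} is
\begin{equation}
\zeta_{f_i}=\sum\nolimits_ja_{ij}(\omega_{n_j}-\omega_{n_i})+g_i(\omega_{\rm ref}-\omega_i).\label{err}
\end{equation}
Since $\zeta_f=-H\tilde\omega-\Lc p$, we have
\begin{equation}
\tilde\omega=-Kp-H^{-1}\zeta_f,\qquad\dot\zeta_f=-H\dot\omega_n+\Gc\dot p.\label{key}
\end{equation}
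The term $\Gc\dot p$ is the one omitted in \cite{wang,raj}. Call $y=(\delta,p)$ the \emph{electrical state}. For $v=v^\circ$ it satisfies
\begin{equation}
\dot y=F(y)+B\zeta_f,\quad
F(y)=\begin{bmatrix}-DKp\\ (MP(\delta,v^\circ)-p)/\tau\end{bmatrix},\label{zd}
\end{equation}
where $B\zeta_f=(-DH^{-1}\zeta_f,0)$. The map $F$ is globally Lipschitz. The system $\dot y=F(y)$ is the \emph{zero dynamics}: it describes the grid when the consensus error is identically zero. Replacing $K$ by $cI$ gives the \emph{droop dynamics with factor $c$}. For $c=1$ this is the grid under primary control alone, with equal constant setpoints.

An \emph{operating point} is a state $y^*=(\delta^*,\bar p\one)$ with $MP(\delta^*,v^\circ)=\bar p\one$. It is an equilibrium of both systems. It is \emph{droop-stable} if it is exponentially stable for the droop dynamics with factor $1$. At $y^*$, put $S=M\,\partial P/\partial\delta$ and $J=\partial F/\partial y$.

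\head{Lemma 2} $J$ is Hurwitz if and only if every eigenvalue $\lambda$ of $DKS$ satisfies
\begin{equation}
\re\lambda>\tau(\im\lambda)^2.\label{par}
\end{equation}
If some $\lambda$ satisfies the reverse strict inequality, then $J$ has an eigenvalue with positive real part. A droop-stable point is exponentially stable for every factor $c\in(0,1]$.

\head{Proof} A Schur complement gives
\[
\det(sI-J)=\tau^{-N}(\tau s+1)\det\big((\tau s^2+s)I+DKS\big).
\]
The rightmost root of $\tau s^2+s+\lambda$ is $(\sqrt{1-4\tau\lambda}-1)/(2\tau)$. Its real part has the sign of $\tau(\im\lambda)^2-\re\lambda$. The same computation applies with $cI$ in place of $K$, and \eqref{par} for $\lambda$ implies \eqref{par} for $c\lambda$.\qed

\section{Problem Formulation}
As in \cite{wang}, the attacker adds signals to the control input channels:
\begin{equation}
\dot\omega_n=u_f+\Delta_f,\qquad\dot V_n=u_v+\Delta_v.\label{att}
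\end{equation}

\head{Assumption 2} The attacks $\Delta_f,\Delta_v$ are measurable and bounded on bounded time intervals.

All channels may be attacked, and no growth rate is imposed.

\head{Definition 2} An \emph{error-feedback strategy} is a causal map from the vector signal $\zeta_f$ in \eqref{err} to $u_f$. It may be nonlinear, dynamic, time-varying, centralized, and designed for a known grid. We require only that the loop $\dot\zeta_f=-Hu_f$ have an absolutely continuous solution on $[0,\infty)$ for each $\zeta_f(0)$.

\head{Definition 3 (Frequency Defense Problem)} Hold $v=v^\circ$. A strategy \emph{defends} $y^*$ against a class of attacks if the following holds for all initial states in some neighborhood of $(y,\zeta_f)=(y^*,0)$ and all attacks in the class. Closed-loop solutions exist on $[0,\infty)$, and all of them converge to $(y^*,0)$, with angles taken modulo $2\pi$.

\head{Definition 4 (Joint Defense Problem)} For the full model \eqref{model}, \eqref{att}, the \emph{three objectives} are frequency regulation $\tilde\omega\to0$, power sharing $m_iP_i-m_jP_j\to0$ for all $i,j$, and voltage containment in the form $v\to v^\circ$.

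\section{Fully Distributed Attack-Resilient Defense Strategies and Their Limits}

\subsection{A Strategy That Recovers the Droop Dynamics}
Fix a rate $\alpha>0$. Let $\varepsilon(t)\equiv1$ (\emph{fixed pins}) or $\varepsilon(t)=e^{-\alpha t}$ (\emph{fading pins}). Inverter $i$ computes
\begin{equation}
\begin{aligned}
\zeta_{f_i}&=\sum\nolimits_ja_{ij}(\omega_{n_j}-\omega_{n_i})+\varepsilon(t)g_i(\omega_{\rm ref}-\omega_i),\\
\zeta_{v_i}&=\sum\nolimits_ja_{ij}(v_j-v_i)+\sum\nolimits_kg_{ik}(v^k-v_i).
\end{aligned}\label{err2}
\end{equation}
In each of its two channels it applies
\begin{equation}
u_i=\frac{\zeta_i/\psi_i}{1-(\zeta_i/\psi_i)^2},\qquad
\psi_i(t)=(1+2|\zeta_i(0)|)e^{-2\alpha t}.\label{law}
\end{equation}
With fixed pins, the frequency part is an error-feedback strategy. The voltage error omits the reactive power terms of \cite{wang}. With those terms, zero error would give $v=v^\circ-Kq$, which need not lie in the band. We make no claim about reactive power sharing.

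The law \eqref{law} is funnel control \cite{irs,br,lts}, and we claim no novelty for it. The point is the choice of the error to which it is applied. Fading pins resemble the strong-coupling limit discussed in \cite{lts}.

\head{Theorem 1} Let Assumptions 1 and 2 hold. Use \eqref{err2}, \eqref{law} either with fixed pins on a transparent network, with $c$ as in \eqref{transp}, or with fading pins on a rooted network, with $c=1$. For every grid, initial state and $\alpha>0$, the solution exists on $[0,\infty)$ and $v\to v^\circ$ exponentially. The state $y$ obeys the droop dynamics with factor $c$, up to an additive term bounded by $Ce^{-\alpha t}$. The constant $C$ is independent of $\alpha$ and of the attack, and is uniform on compact sets of initial states. Moreover:

(a) Let $y^*$ be droop-stable. Take a compact set of initial states whose electrical states lie in the region of attraction of $y^*$ for these droop dynamics. There is an $\alpha_0$, independent of the attack, such that for $\alpha\ge\alpha_0$ the three objectives are achieved exponentially from this set.

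(b) For a lossless radial grid there is an $f_0>0$, independent of the loads, with the following property. If the line flows required for power sharing are at most $f_0$ in modulus, the three objectives are achieved for every initial state and every $\alpha>0$.

\head{Proof} Put $H_\varepsilon=\Lc+\varepsilon\Gc$ and $W_\varepsilon=\varepsilon H_\varepsilon^{-1}\Gc$. As in \eqref{key},
\begin{equation}
\tilde\omega=(W_\varepsilon-I)p-H_\varepsilon^{-1}\zeta_f,\qquad v=v^\circ-H^{-1}\zeta_v.\label{rep}
\end{equation}

\emph{Step 1: the errors stay in their funnels.} Let $[0,T)$ be the maximal interval of existence with all $|\zeta_i|<\psi_i$, and suppose that $T<\infty$. On this interval $v$ is bounded by \eqref{rep}. Hence $P,Q,p,q,\dot p,\dot q$ and $\tilde\omega$ are bounded. Therefore $\dot\zeta_f=-H_\varepsilon u_f+d$ with $d$ bounded.

Let $\xi=H_{\varepsilon(T)}^{-1}\one>0$. Then $H_{\varepsilon(t)}\xi\ge\one$ for $t\le T$. The function $U=\max_i|u_{f_i}|/\xi_i$ is locally Lipschitz. Suppose that the maximum is attained at $i$, with $u_{f_i}=U\xi_i$; the other sign is symmetric. The off-diagonal entries of $H_\varepsilon$ are nonpositive, so $(H_\varepsilon u_f)_i\ge U(H_\varepsilon\xi)_i\ge U$. Thus, almost everywhere,
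\[
\frac{d}{dt}\frac{\zeta_{f_i}}{\psi_i}\le\frac{|d_i|-U}{\psi_i}+2\alpha .
\]
This is negative when $U$ exceeds a constant, so $U$ is bounded. The same argument, with $H$ in place of $H_\varepsilon$, bounds $u_v$. All ratios $\zeta_i/\psi_i$ therefore stay in a compact subset of $(-1,1)$, which contradicts maximality.

It follows that $\|\zeta_f\|+\|\zeta_v\|\le Ce^{-2\alpha t}$ and $\|p\|\le C$ for all $t$, with $C$ as in the theorem.

\emph{Step 2: reduction to droop.} For fading pins we claim that, for $0<\varepsilon\le1$ and a probability vector $\varpi$,
\begin{equation}
\|H_\varepsilon^{-1}\|\le C/\varepsilon,\qquad\|W_\varepsilon-\one\varpi^T\|\le C\varepsilon.\label{weak}
\end{equation}
Let $\xi=H^{-1}\one$ and $\bar\xi=\max_i\xi_i$. Then $H_\varepsilon(\xi+\bar\xi\one/\varepsilon)\ge\one$. Since $H_\varepsilon^{-1}\ge0$, this proves the first bound.

Let $\ell\ge0$ be the left null vector of $\Lc$ that is positive on the roots, and put $\varpi=\Gc\ell/(\one^T\Gc\ell)$. The vector $z=W_\varepsilon p$ satisfies $\|z\|_\infty\le\|p\|_\infty$ and $\Lc z=\varepsilon\Gc(p-z)$. Hence $z$ lies within $C\varepsilon\|p\|$ of a multiple of $\one$. Multiplying the last equation by $\ell^T$ gives $\varpi^Tz=\varpi^Tp$. This proves the second bound.

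By \eqref{rep} and either \eqref{transp} or \eqref{weak}, we obtain in both cases
\begin{equation}
\begin{aligned}
\tilde\omega&=-c(I-\one\varpi^T)p+O(e^{-\alpha t}),\\
v&=v^\circ+O(e^{-2\alpha t}).
\end{aligned}\label{red}
\end{equation}
Since $D\one=0$, the first assertions follow.

\emph{Step 3: proof of (a).} By Lemma 2, there are a quadratic norm and constants $r,\beta>0$ such that
\[
\tfrac{d}{dt}\|y-y^*\|\le-\beta\|y-y^*\|+Ce^{-\alpha t}
\]
whenever $\|y-y^*\|\le r$. By compactness, all unperturbed droop solutions from the given set are within $r/4$ of $y^*$ at a common time $T$. The perturbation has integral at most $C/\alpha$. For large $\alpha$, Gronwall's inequality puts the actual solutions within $r/2$ of $y^*$ at time $T$. They then remain within $r$ and converge exponentially. The objectives follow from \eqref{red}.

\emph{Step 4: proof of (b).} We use the Bakaev--Guzh periodic Lyapunov function \cite{leonov}. Let $E$ be the incidence matrix, $\vartheta=E^T\theta$, and $f_e$ the flow on line $e$ required for sharing. Put $\sigma_e=b_e\sin\vartheta_e-f_e$, so that $MP(\delta,v^\circ)=\bar p\one+ME\sigma$. With $w=cE^Tp$ and $A=cE^TME\succ0$,
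\[
\dot\vartheta=-w+O(e^{-\alpha t}),\qquad\tau\dot w=A\sigma-w+O(e^{-\alpha t}).
\]
Let $\nu_e=\int_0^{2\pi}\sigma_e\big/\int_0^{2\pi}|\sigma_e|$, so that $|\nu_e|\le\pi|f_e|/(2b_e)$. The function
\[
V=\frac\tau2w^TA^{-1}w+\sum_e\int_0^{\vartheta_e}(\sigma_e-\nu_e|\sigma_e|)-\gamma\tau\sigma^Tw
\]
is periodic in $\vartheta$, and hence bounded along the solution. Its derivative is
\begin{align*}
\dot V={}&-w^TA^{-1}w-\gamma\sigma^TA\sigma+\gamma\sigma^Tw\\
&+\gamma\tau w^T\diag(b_e\cos\vartheta_e)w\\
&+\sum\nolimits_e\nu_e|\sigma_e|w_e+O(e^{-\alpha t}).
\end{align*}
For small $\gamma>0$, the first four terms sum to at most $-\beta(\|w\|^2+\|\sigma\|^2)$, with $\beta>0$ independent of $f$. Choose $f_0$ so that all $|\nu_e|\le\beta$. Then $w$ and $\sigma$ are square integrable. Their derivatives are bounded, so both tend to zero. Together with \eqref{red}, this gives the objectives.\qed

\subsection{The Zero Dynamics Decide the Frequency Problem}
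By \eqref{key} and \eqref{att}, the attack
\begin{equation}
\Delta_f=W\dot p\label{hide}
\end{equation}
turns the error equation into $\dot\zeta_f=-Hu_f$. The controller then receives no information about the grid. This is a nonlinear zero-dynamics attack in the spirit of \cite{pdb,teix}. It requires only the communication weights and the powers of the pinned inverters. It is bounded, because $P$ is bounded. If $\zeta_f\equiv0$, then by \eqref{zd} all its derivatives are bounded too, so it belongs to every attack class of \cite{wang}.

\head{Theorem 2} Let Assumption 1 hold, let $v=v^\circ$, use fixed pins, and let $y^*$ be an operating point.

(a) If $J$ is Hurwitz, then \eqref{law} with large $\alpha$ defends $y^*$ against all attacks satisfying Assumption 2.

(b) Suppose that $J$ has an eigenvalue with positive real part. Fix any error-feedback strategy, any $\zeta_f(0)$, and a solution of $\dot\zeta_f=-Hu_f$. Under the bounded attack \eqref{hide}, the set of $y(0)$ for which $y\to y^*$ modulo $2\pi$ has measure zero.

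(c) Under the same condition on $J$, there is a $k_0$ with the following property. Let $\Delta_f=0$, and suppose that $u_{f_i}=k_i(t)\zeta_{f_i}$ with all $k_i(t)\ge k_0$ whenever the state is near $(y^*,0)$. Then $(y^*,0)$ is Lyapunov unstable.

\head{Proof} (a) Step 1 above is valid on every network. Apply Step 3 to \eqref{zd}.

(b) Choose $\eta>0$ such that $J-\eta I$ has an eigenvalue with positive real part and none on the imaginary axis. Solve Lyapunov equations on its stable and unstable subspaces. This gives a symmetric $\Sigma$ and a vector $e$ with
\[
(J-\eta I)^T\Sigma+\Sigma(J-\eta I)\succeq2I,\qquad e^T\Sigma e>0.
\]
Let $\mathcal B$ be a closed ball about $y^*$ on which $\|\partial F/\partial y-J\|\le1/(2\|\Sigma\|)$. For $y,y'\in\mathcal B$ and $z=y-y'$,
\begin{equation}
2z^T\Sigma\big(F(y)-F(y')\big)\ge2\eta z^T\Sigma z+\|z\|^2.\label{cone}
\end{equation}

For each $y(0)$, solve \eqref{zd} with the fixed signal $\zeta_f$, and define $\Delta_f$ by \eqref{hide}. The result is a closed-loop solution under a bounded attack. Let $Z_T$ be the closed set of values $y(T)$ whose solutions stay in $\mathcal B$ for $t\ge T$. For two such solutions the forcing cancels. Thus $z^T\Sigma z$ is bounded and, by \eqref{cone}, its derivative is at least $2\eta z^T\Sigma z$. It follows that $z(T)^T\Sigma z(T)\le0$.

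Hence $Z_T$ meets every line parallel to $e$ at most once, and it has measure zero by Fubini's theorem. The flow from time $0$ to time $T$ is a diffeomorphism. Taking the union over integers $T$ and over the $2\pi$-translates of $y^*$ proves (b).

(c) Put $z=y-y^*$, $\ell^T=\one^TH^{-1}>0$ and $V=\sum_i\ell_i|\zeta_{f_i}|$. Since $u_{f_i}$ has the sign of $\zeta_{f_i}$, almost everywhere
\[
\tfrac{d}{dt}|\zeta_{f_i}|\le-(H|u_f|)_i+g_i|\dot p_i|,
\]
where $|u_f|$ is taken entrywise. Summing with weights $\ell_i$ gives $\dot V\le-k_0V/\ell_{\max}+C\|z\|$. Let $\Psi=z^T\Sigma z-V^2$. Near $(y^*,0)$, inequality \eqref{cone} gives
\[
\dot\Psi\ge2\eta z^T\Sigma z+\|z\|^2-C\|z\|V+2k_0V^2/\ell_{\max}\ge2\eta\Psi
\]
if $k_0$ is large. We have $\Psi>0$ when $\zeta_f=0$ and $z$ is any nonzero multiple of $e$. Such solutions leave a fixed neighborhood of $(y^*,0)$.\qed

Part (c) covers the conventional protocol at high coupling gain. It also covers, from some time on, the law of \cite{wang}. That law has gain $1+\chi_i/(|\zeta_{f_i}|+\eta_i(t))$ with $\eta_i\to0$, so (c) applies provided that the adaptive parameters $\chi_i$ stay above a positive constant.

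\subsection{The Exact Condition on the Network}

\head{Theorem 3} Let $N\ge3$, let Assumption 1 hold, and fix $\tau>0$ and the droop gains. For the frequency defense problem with fixed pins, the following are equivalent.

(i) Every droop-stable operating point of every grid is defended against bounded attacks by some error-feedback strategy.

(ii) Every such point is defended against all attacks satisfying Assumption 2 by the fully distributed law \eqref{law}, with $\alpha$ large enough for that point.

(iii) Exactly one inverter is pinned, or the network is a broadcast.

If (iii) fails, then (i) fails on a star-shaped grid whose lines have any prescribed positive resistance-to-reactance ratio. Moreover, for suitable droop gains there is a lossless, unloaded star grid with the following property. For every error-feedback strategy and every $\zeta_f(0)$, the attack \eqref{hide} prevents power sharing from almost every $y(0)$.

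\head{Proof} If (iii) holds, then $DK=cD$ with $c\in(0,1]$ by Lemma 1. So (ii) follows from Lemma 2 and Theorem 2(a). Clearly (ii) implies (i). Now suppose that (iii) fails.

\emph{Step 1: star grids.} Join every bus $l\ne j$ to a center $j$ by a line \eqref{line} of strength $b_l$ and angle $\phi\in[0,\pi/2)$. Use the coordinates $\delta_l=\theta_l-\theta_j$. Any $\delta^*$ with $|\delta_l^*|<\pi/2-\phi$ is an operating point for suitable nonnegative constant loads. Column $l$ of $S$ is $\mathsf a_le_l-\mathsf b_le_j$, where
\[
\mathsf a_l=m_lb_l\cos(\delta_l^*-\phi),\qquad\mathsf b_l=m_jb_l\cos(\delta_l^*+\phi)
\]
are positive. The matrix $DS=\diag(\mathsf a_l)+\one\mathsf b^T$ is similar, through $\diag(\sqrt{\mathsf b_l})$, to a symmetric positive definite matrix. Hence the operating point is droop-stable.

The ratios $r_l=\mathsf b_l/\mathsf a_l$ can be given arbitrary positive values in either of two ways. If $\phi>0$, keep the given droop gains and choose $\delta^*$. If $\phi=0$, take $\delta^*=0$ and no loads, and choose the droop gains.

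Observe also that on the lossless unloaded star, power sharing forces $P\to0$, because $\sum_iP_i=0$. Then $\sin\delta_l\to0$ for all $l$. So $y$ converges to an operating point with $\delta\in\pi\mathbb Z^{N-1}$ and $p=0$.

\emph{Step 2: networks that are not rooted.} Here $\dim\ker K\ge2$, so some $\ell\ne0$ satisfies $\ell^TK=0$ and $\ell^T\one=0$. Then $\ell^T\theta$ is a nonzero linear function of $\delta$. By \eqref{key}, its derivative is $-\ell^TH^{-1}\zeta_f$. Under \eqref{hide} this derivative does not depend on $y(0)$. Convergence of $\delta$ to a point of a given countable set therefore confines $y(0)$ to countably many hyperplanes. With Step 1, this proves all the claims in this case.

\emph{Step 3: rooted networks.} Take $i,j,k$ from Lemma 1(b), and use $j$ as the center. The entries of $A=DKS$ are
\[
A_{ll'}=\mathsf a_{l'}\big[(K_{ll'}-K_{jl'})+r_{l'}(K_{jj}-K_{lj})\big].
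\]
By Lemma 1(b), $A_{ii}$ and $A_{kk}$ are positive. Also $A_{ik}<0$ if $r_k$ is small, and $A_{ki}>0$ if $r_i$ is large. Fix such ratios. Column $l$ of $A$ is proportional to $b_l$, so we can choose $b_i,b_k$ with $A_{ii}=A_{kk}$. The $2\times2$ block on $\{i,k\}$ then has the nonreal eigenvalues
\[
A_{ii}\pm\mathrm i\sqrt{|A_{ik}A_{ki}|}.
\]
If the other $b_l$ are positive and small, $A$ still has a nonreal eigenvalue $\lambda$, by continuity.

Now multiply all line strengths by $t$, adjusting the loads. The eigenvalue becomes $t\lambda$, and $\re(t\lambda)<\tau(\im t\lambda)^2$ for large $t$. By Lemma 2 and Theorem 2(b), no error-feedback strategy defends the operating point. Thus (i) fails.

\emph{Step 4: the other operating points.} On the lossless unloaded star, the matrix at $\delta\in\{0,\pi\}^{N-1}$ is $A\diag(s_l)$, where $s_l=\cos\delta_l=\pm1$. If $s_i=s_k$, its block on $\{i,k\}$ has nonreal eigenvalues. If $s_i\ne s_k$, the block has negative determinant, and hence a negative eigenvalue. There are finitely many sign patterns. For small remaining $b_l$ and then large $t$, all these points therefore satisfy the hypothesis of Theorem 2(b). The observation in Step 1 completes the proof.\qed

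The grids in this proof may have very strong or heavily loaded lines. Theorem 4(b) and Case Study II show that the obstruction also occurs without load and at every line strength.

\subsection{The Tolerable Contrast Between Fixed Pins}
Define the \emph{pinning contrast}
\[
\kappa=\tfrac12\max_{i,j}\sum\nolimits_k|W_{ik}-W_{jk}|,
\]
which is the Dobrushin coefficient of $W$. It vanishes exactly for a single pin. Put $\Lambda=\log\big(\max_im_i\sum_jm_j^{-1}\big)$. Then $\Lambda\ge\log N>1$, and $\Lambda=\log N$ for identical inverters.

\head{Theorem 4} Let Assumption 1 hold.

(a) Consider a connected lossless grid, and an operating point at which all line angles are less than $\pi/2$ in modulus. Put $R=M\,\partial P/\partial\theta$, and suppose that the grid is overdamped in the sense that $\tau\max_iR_{ii}\le1/8$. If $\kappa\le1/(8\sqrt\Lambda)$, then $J$ is Hurwitz, so Theorem 2(a) applies.

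(b) Let $n$ be sufficiently large, $N=2^{n+2}-2$, and $40/\sqrt n\le\kappa<1$. There are a rooted network with two pins and contrast $\kappa$, and an unloaded lossless radial grid with identical inverters and lines, with the following property. At $\delta=0$, the matrix $J$ has an eigenvalue with positive real part for every $\tau$ and every line strength.

\head{Proof} (a) Let $\mu$ be the probability vector proportional to $(1/m_i)$, so that $\min_i\mu_i=e^{-\Lambda}$. The matrix $R$ is an irreducible Laplacian with $\mu_iR_{ij}=\mu_jR_{ji}$. An eigenvalue $\lambda$ of $DKS$ is an eigenvalue of $KR$, and hence of $RK$, on $\mathbb C^N/\mathbb C\one$. Both factors are invertible there, since $W$ contracts the diameter of the entries of a vector by the factor $\kappa<1$. Thus $\lambda\ne0$. Since $\mu^TR=0$, we may choose $f\ne0$ with $\mu^Tf=0$ and $RKf=\lambda f$.

Put $r=Wf-(Wf)_1\one$ and $h=f-r$. Then $\|r\|_\infty\le2\kappa\|f\|_\infty$, and so
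\begin{equation}
Rh=\lambda(h+r),\qquad\|r\|_\infty\le\rho\|h\|_\infty,\label{pert}
\end{equation}
where $\rho=2\kappa/(1-2\kappa)\le1/(3\sqrt\Lambda)$.

We use the $L^s$ sector estimate of \cite{lp} with $s=2\Lambda\ge2$, and recall its proof. Write $a^\sharp=\bar a|a|^{s-2}$ for $a\in\mathbb C$. Along the segment $x(t)=b+t(a-b)$,
\[
(a-b)\frac{d}{dt}x^\sharp=|x|^{s-2}|a-b|^2\Big(\frac s2+\frac{s-2}2e^{\mathrm i\varphi(t)}\Big)
\]
for a real $\varphi(t)$. Hence $(a-b)(a^\sharp-b^\sharp)$ lies in the sector $|\arg|\le\pi/2-\beta$, where $\beta=\arccos(1-2/s)\ge\sqrt{2/\Lambda}$. The same sector therefore contains
\[
\sum_i\mu_i(Rh)_ih_i^\sharp=\sum_{i<j}\mu_i|R_{ij}|(h_i-h_j)(h_i^\sharp-h_j^\sharp).
\]
Let $\|\cdot\|_s$ be the norm of $L^s(\mu)$, so that $\|h\|_\infty\le\sqrt e\,\|h\|_s$. By \eqref{pert} and H\"older's inequality, the left side equals $\lambda\|h\|_s^s(1+\epsilon)$ with $|\epsilon|\le\sqrt e\rho\le0.55/\sqrt\Lambda$. Since $\arcsin x\le1.06x$ on $[0,0.55]$, we get $|\arg\lambda|\le\pi/2-0.8/\sqrt\Lambda$. Consequently
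\begin{equation}
\re\lambda\ge|\lambda|/(2\sqrt\Lambda)\ge\tfrac32\rho|\lambda|.\label{sector}
\end{equation}

Now let $i$ maximize $|h_i|$, and put $z=(Rh)_i/h_i$. Then $|z-R_{ii}|\le R_{ii}$, that is, $|z|^2\le2R_{ii}\re z$. By \eqref{pert}, $|z-\lambda|\le\rho|\lambda|\le|\lambda|/3$. With \eqref{sector}, this gives $\frac49|\lambda|^2\le\frac{10}3R_{ii}\re\lambda$. Hence $\tau|\lambda|^2\le\frac{15}{16}\re\lambda$, and \eqref{par} holds.

(b) The grid consists of two complete binary trees of depth $n$, whose roots $a,b$ are joined by a line. Then $R$ is a positive multiple of the unweighted Laplacian $R_0$. By Lemma 2, it suffices to find a nonconstant $h$ with $KR_0h=-zh$ and $\re z>0$.

Let $a$ and $b$ receive from each other with weight $1$, and pin both with gain $2\kappa/(1-\kappa)$. An inverter at depth $k\ge1$ receives from its own root with weight $(1+s_k)/2$, and from the other root with weight $(1-s_k)/2$. The numbers $s_k\in[-1,1]$ will be chosen below. Put $s_0=1$.

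Consider vectors that equal $h_k$ at depth $k$ of the first tree and $-h_k$ at depth $k$ of the second. On them, $(Wh)_k=\kappa s_kh_0$. Since $W$ is stochastic with two nonzero columns, this also shows that the contrast is $\kappa$. The Laplacian $R_0$ acts on these vectors as the matrix $T$ given by
\begin{align*}
(Th)_0&=4h_0-2h_1,\qquad(Th)_n=h_n-h_{n-1},\\
(Th)_k&=3h_k-h_{k-1}-2h_{k+1}\quad(0<k<n).
\end{align*}
For $\re z>0$, put $h=\kappa(zI+T)^{-1}s\ne0$. If $(Th)_0=1$, then $KR_0h=Th-\kappa s=-zh$. Let $(\varrho_k)$ be row $0$ of $(zI+T)^{-1}$. The condition $(Th)_0=1$ reads
\begin{equation}
\sum\nolimits_{k=1}^ns_kz\varrho_k=1-1/\kappa-z\varrho_0.\label{target}
\end{equation}

Choose $\xi=(1-2/n)e^{\mathrm i/\sqrt n}$ and $z=\xi+2/\xi-3$. Then $\re z=1/(2n)+O(n^{-2})>0$ and $|z|\sqrt n\to1$. The row $\varrho$ satisfies
\begin{gather*}
(z+4)\varrho_0-\varrho_1=1,\qquad(z+1)\varrho_n=2\varrho_{n-1},\\
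(z+3)\varrho_k=2\varrho_{k-1}+\varrho_{k+1}\quad(0<k<n).
\end{gather*}
Solving these equations gives
\[
\varrho_k=c_n\Big[\xi^k+\frac{\xi^{n+1}(2-\xi)}{2(1-\xi)}\Big(\frac2\xi\Big)^{k-n}\Big],\qquad c_n\to\frac13.
\]
For $k\le n/2$ and large $n$, we have $|\xi|^k\ge1/3$, and the second term in the bracket is $O(\sqrt n\,2^{-n/2})$. Also $\sum_{k\le n/2}\cos^2(k/\sqrt n+\varphi)=n/4+O(\sqrt n)$, uniformly in $\varphi$. It follows that, for large $n$ and every $\varphi$,
\[
\sum\nolimits_{k=1}^n\big|\re(e^{\mathrm i\varphi}z\varrho_k)\big|\ge(1-o(1))\frac{\sqrt n}{36}\ge\frac{\sqrt n}{40}.
\]
The sum on the left is the support function of the compact convex set of values that the left side of \eqref{target} can take. That set therefore contains the disk of radius $\sqrt n/40$ about $0$. Since $z\varrho_0\to0$, the right side of \eqref{target} has modulus at most $1/\kappa\le\sqrt n/40$. So \eqref{target} has a solution.\qed

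The constants in (a) and (b) are far apart. The theorem determines the order of the threshold only.

\section{Validation and Results}
The following cases are computed in closed form, without simulation. The first two use the droop gains of \cite{wang}, namely $M=m_0\diag(1,1,2,2)$ with $m_0=9.4\times10^{-5}$, on unloaded lossless grids at $\delta=0$.

\subsection{Case Study I: The Two-Pin Benchmark Network}
The network of \cite{wang,raj} is a four-inverter ring with unit weights and $g_1=g_3=1$. The first column of $W$ is $(2/3,1/2,1/3,1/2)^T$, so $\kappa=1/3$. The network is not transparent.

Take lines of strengths $(b_{12},b_{23},b_{13})=(17,7,15)b$, and attach inverter 4 by a weak line. In the limit where that line vanishes, the block of $DKS$ in the coordinates $\theta_1-\theta_2$, $\theta_3-\theta_2$ is
\[
\frac{m_0b}6\begin{bmatrix}11&8\\7&16\end{bmatrix}\begin{bmatrix}32&-15\\-15&22\end{bmatrix}.
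\]
Its eigenvalues are $m_0b(479\pm\mathrm i\sqrt{479})/12$. By Lemma 2 and Theorem 2(b), if $\tau m_0b>12$ and the fourth line is weak enough, no error-feedback strategy defends this grid. These lines are much stronger than those of a practical feeder, so the example does not conflict with the simulations in \cite{wang}.

\subsection{Case Study II: Strong Pins on an Ordinary Feeder}
Let the inverters communicate along the path $1$--$3$--$4$--$2$ with unit weights and $g_3=g_4=18$, so that $\kappa=0.9$. Let the feeder be the chain $3$--$2$--$1$--$4$, with line strengths $b$, $b/10$, $b$. For $h=(-2,2,1,-1)^T$,
\begin{align*}
Rh&=m_0b\,(-1.4,\,1.4,\,-2,\,2)^T,\\
WRh&=m_0b\,(-1.8,\,1.8,\,-1.8,\,1.8)^T.
\end{align*}
Hence $KRh=-(m_0b/5)h$, and the zero dynamics are unstable for every $b$ and $\tau$. For $b=10^5$~W/rad and $\tau=0.03$~s, this mode grows at about $1.8~\mathrm s^{-1}$ while the consensus error is identically zero. If one pin is removed, or both pins fade, Theorem 1(b) gives the three objectives on the same feeder from every initial state.

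\subsection{Case Study III: Distributed Averaging}
The averaging controller of \cite{sdb} corresponds to a symmetric connected $\Lc$ and $\Gc=M^{-1}$. Then $KM=M-H^{-1}$ is symmetric positive semidefinite. Consider a connected lossless grid with line angles below $\pi/2$ in modulus. The matrix $KR$ is then a product of two positive semidefinite matrices, and it is invertible modulo $\one$. The eigenvalues of $DKS$ are therefore real and positive, and Theorem 2(a) gives a defense. This explains why Theorem 3 needs line losses when the droop gains are prescribed. It also shows that, unless the network is a broadcast, this guarantee does not extend to all grids with any fixed positive resistance-to-reactance ratio.

\section{Conclusion}
In the phasor model with at least three inverters, feedback of the standard consensus error can locally defend every droop-stable operating point exactly when one inverter is pinned or the network is a broadcast. Outside these cases the obstruction lies in the zero dynamics, and no redesign of the feedback removes it on all grids. On a rooted network, fading the pins does remove it. The microgrid then follows its droop dynamics, up to a decaying term, under attacks of arbitrary growth. On overdamped lossless grids of identical inverters, fixed pins are always tolerable up to a contrast of sharp order $1/\sqrt{\log N}$. The positive results use unbounded gain and exact, undelayed measurements. Their counterparts with sampling, noise and electromagnetic line dynamics are not treated here.

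\end{document}
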